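# Truncated and Laplace-Kernel Sinkhorn Drifting Are Unstable at a Dense Set of Targets in Dimension $d\ge2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinkhorn drifting moves model samples along a difference of two barycentric projections, each computed from $l$ rescalings of a Gibbs kernel. With the Gaussian kernel and $l=\infty$, it is the gradient flow of the Sinkhorn divergence, and every compactly supported target is a Lyapunov stable equilibrium. Implementations stop at a finite $l$, and some use the Laplace kernel. We show that either change destroys stability.

Fix a ball in $\mathbb R^d$, $d\ge2$, and any temperature. Take the Gaussian kernel with any finite $l$, or take any $l\le\infty$ with the Laplace kernel or a non-Gaussian $C^4$ scale mixture of Gaussians. Then the target is an unstable equilibrium of the population flow for a weakly open and dense set of targets on the ball. For the Laplace kernel, this holds among targets with bounded density. At these targets, no divergence that metrizes weak convergence decreases along all trajectories. For the smooth kernels, the particle flow fitted to a large sample from such a target converges to that sample only from a null set of initializations. We do not bound the generic growth rate. For the Gaussian kernel and each finite $l\ge3$, we give three-point targets with growth rate at least $10^{-3}/\tau$ at all small temperatures $\tau$.

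## 1 Introduction

Drifting models [1] train a one-step generator by moving its samples along a field that vanishes when the model $q$ equals the target $p$. He et al. [2] embed this field in a family $V^l_{q,p}$ indexed by the number $l$ of Sinkhorn rescalings. The original one-sided drift is $l=1$. For the Gaussian kernel, $l=\infty$ is the Wasserstein gradient flow of the Sinkhorn divergence [3], which is studied further in [4–6]. He et al. therefore view drifting as an approximate gradient flow. Their algorithm uses a finite $l$, and their experiments also include the Laplace kernel of [1].

We ask how far the benefits of the gradient flow extend to the rest of this family. We test the most modest one: a model that starts close enough to the target should stay close. Sinkhorn scaling converges geometrically on a bounded domain, so one might expect a large enough $l$ to guarantee this.

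Earlier negative results concern a single normalization pass. Franz et al. [7] show that the one-sided field generally has nonzero curl for non-Gaussian kernels. Gretton et al. [8] show that a geometric-mean normalization does not give a Wasserstein gradient. Stéphanovitch and Aamari [9] show that the Gaussian one-sided field is not the Wasserstein gradient of a $C^2$ energy. They also prove that its convergence can be slow, as predicted by the linearized analysis in [10]. Lee and Chun [11] study the static question of what a small one-sided field implies about $q$. None of these results decides dynamical stability, because a field that is not a gradient can still have a Lyapunov function.

We prove a dichotomy for $d\ge2$ (Theorem 3.3). It covers the Gaussian kernel, the Laplace kernel and all $C^4$ scale mixtures of Gaussians, at all levels $l$. Only the Gaussian kernel with $l=\infty$ makes every target stable. In every other case, on any ball and at any temperature, a weakly open and dense set of targets is unstable (among bounded densities for the Laplace kernel). Within this family, then, the variational guarantee of [2] cannot be extended, even by changing the divergence or the geometry. To our knowledge, instability of the target has not previously been published for any of these population flows.

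The proof adds a small, light cluster of points to the target so as to flip the sign of a Jacobian determinant. Using a negative principal minor to obstruct stability is classical in the theory of D-stable matrices [12]. Letting the nodes of a kernel matrix coalesce is the flat limit of interpolation theory [13]. Our contribution is three cluster constructions, one for each type of kernel, that work for almost every finitely supported target.

## 2 Background and Notations

Throughout, $d\ge2$ and $\Omega\subset\mathbb R^d$ is a closed ball of positive radius. The space $\mathcal P(\Omega)$ of probability measures on $\Omega$ carries the weak topology. We write $u\otimes v=uv^\top$.

### 2.1 The level-$l$ drift

Let $k$ be a positive even kernel and write $K\sigma=k*\sigma$. For compactly supported $q$ and $p$, the Sinkhorn scalings are the functions on $\mathbb R^d$ given by
$$b_0=1,\qquad a_r=\frac1{K(b_rp)},\qquad b_{r+1}=\frac1{K(a_rq)}.\tag{1}$$
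For $l=2r+1$, put $(a,b)=(a_r,b_r)$. For $l=\infty$, let $(a,b)$ be a fixed point of (1). It exists and is unique up to $(ca,b/c)$ [3]. Define
$$T_{q,p}(x)=a(x)\int k(x-y)\,b(y)\,y\,dp(y),\qquad V^l_{q,p}=T_{q,p}-T_{q,q}.\tag{2}$$
On empirical measures, this is Algorithm 1 of [2] with the model samples as negatives. That algorithm ends with a row normalization, so an even iteration count gives the next odd level. We therefore take $l\in\{1,3,5,\dots\}\cup\{\infty\}$.

### 2.2 Kernels

We consider three types of kernel.

- **(G)** The Gaussian kernel $k(x)=e^{-|x|^2/(2\tau)}$.
- **(L)** The Laplace kernel $k(x)=e^{-|x|/\tau}$.
- **(M)** A mixture $k(x)=\int e^{-s|x|^2/2}\,d\mu(s)$, where $\mu$ is a probability measure on $(0,\infty)$ with finite, nonzero variance.

Kernels of type (M) are $C^4$. They include the inverse multiquadric and rational quadratic kernels, and Matérn kernels of order greater than $2$. In cases (G) and (L), rescaling space lets us set $\tau=1$ in the proofs.

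The Laplace kernel is also a Gaussian scale mixture, without the moment condition. Hence all three types are real analytic away from $0$, and dominated convergence gives
$$|x|^{|\beta|}\,\partial^\beta k(x)\to0\quad\text{as }|x|\to\infty,\qquad\text{for every multi-index }\beta.\tag{3}$$
In case (L) we set $\nabla k(0)=0$.

### 2.3 The drift flow and stability

Fix $p\in\mathcal P(\Omega)$, and let $\mathcal X=C(\operatorname{supp}p;\mathbb R^d)$ with the supremum norm. We describe the model by a displacement of the target, $q_t=(\mathrm{id}+h_t)_\#p$. The drift flow is
$$\dot h_t(x)=V^l_{q_t,p}\big(x+h_t(x)\big).\tag{4}$$
It is globally well posed in $\mathcal X$ (Appendix A.1), and $h=0$ is an equilibrium.

We call $p$ **stable** if, for every weak neighbourhood $\mathcal N$ of $p$ in $\mathcal P(\mathbb R^d)$, there is $\delta>0$ such that $\|h_0\|_\infty<\delta$ implies $q_t\in\mathcal N$ for all $t\ge0$. Otherwise $p$ is **unstable**. Thus instability requires the distribution itself to move away from $p$. A rearrangement of particles does not count.

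## 3 Stability of the Level-$l$ Drift

### 3.1 The linearized drift

Evaluate the scalings at $q=p$, choosing $a=b$ when $l=\infty$. Write
$$T=T_{p,p},\qquad \kappa(x,y)=a(x)k(x-y)b(y).$$
Let $P$, $P_r$ and $P'_r$ be the Markov operators whose kernels with respect to $p$ are, respectively,
$$\kappa(x,y),\qquad \kappa_r(x,y)=a_r(x)k(x-y)b_r(y),\qquad b_{r+1}(x)k(x-y)a_r(y).$$
For $l=2r+1$ put $\gamma=\gamma_r$, where
$$\gamma_0=0,\qquad\gamma_{r+1}(\cdot,y)=P'_r\big[\kappa_r(\cdot,y)+P_r\gamma_r(\cdot,y)\big].\tag{5}$$
For $l=\infty$ put $\gamma(\cdot,y)=\sum_{j\ge0}P^{2j+1}[\kappa(\cdot,y)-1]$. This series converges geometrically, because the bracket has $p$-mean zero and $\kappa$ is bounded below on $\Omega^2$.

The response of $T(x)$ to target mass placed at $y$ is
$$W_p(x,y)=\kappa(x,y)\big(y-T(x)\big)+\int\kappa(x,y')\big(y'-T(x)\big)\gamma(y',y)\,dp(y').\tag{6}$$
Let $M_p=\nabla_yW_p$ be its $d\times d$ Jacobian, and set
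$$A_ph(x)=\int M_p(x,y)\,h(y)\,dp(y).$$
The operator $A_p$ is compact on $L^2(p;\mathbb C^d)$. Let $\nu(p)$ be the number of its eigenvalues with negative real part, counted with algebraic multiplicity.

**Proposition 3.1.** *Let $p\in\mathcal P(\Omega)$, and in case (L) assume that $p$ has a bounded density. The right side of (4) equals $-A_ph+O(\|h\|_\infty^2)$. If $\nu(p)\ge1$, then $p$ is unstable.*

For other targets in case (L), we use $A_p$ only as an auxiliary operator.

**Proposition 3.2.**

1. *The function $\nu$ is lower semicontinuous at every $p$ in cases (G) and (M), and at every atomless $p$ in case (L).*
2. *In all cases, $\nu(\sum_{j\le N}w_j\delta_{y_j})$ is lower semicontinuous in the weights $w_j\ge0$ and the distinct points $y_j$.*
3. *In case (L), every finitely supported $p$ with atoms in the interior of $\Omega$ is a weak limit of atomless measures $p_\epsilon\in\mathcal P(\Omega)$ with $\nu(p_\epsilon)\ge\nu(p)$.*

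Both propositions are proved in Appendix A.

### 3.2 The dichotomy

**Theorem 3.3.** *Let $d\ge2$, let $\Omega$ be any closed ball, let $k$ be of type (G), (L) or (M) with any bandwidth, and let $l\in\{1,3,5,\dots\}\cup\{\infty\}$.*

1. *If $k$ is Gaussian and $l=\infty$, every $p\in\mathcal P(\Omega)$ is stable.*
2. *In every other case, for each $m\ge1$ there is a weakly open and dense set $\mathcal U_m\subset\mathcal P(\Omega)$ on which $\nu\ge m$. Every $p\in\mathcal U_m$ is unstable, provided in case (L) that it has a bounded density.*

Part 1 follows from known properties of the Sinkhorn divergence (Appendix F.1). Part 2 is the new statement.

**Remark 3.4.** Since $\mathcal U_m$ is open and dense, it contains a dense set of smooth, strictly positive densities on $\Omega$. Such targets satisfy the hypotheses on $p$ in the identifiability result [2, Proposition 3.7]. For the smooth kernels in part 2, Baire's theorem also gives a residual set of targets with infinitely many unstable eigenvalues.

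**Corollary 3.5.** *In the setting of Theorem 3.3(2), let $p\in\mathcal U_1$, with a bounded density in case (L).*

1. *No functional $D\ge0$ on compactly supported probability measures has all three of the following properties:*
   - *$D(q_t)$ is nonincreasing along every solution of (4);*
   - *$D(q_0)\to0$ as $\|h_0\|_\infty\to0$;*
   - *$D(q_n)\to0$ implies $q_n\to p$ weakly.*
2. *Suppose $k$ is of type (G) or (M). Let $\hat p_n$ be the empirical measure of the first $n$ terms of an i.i.d. sequence from $p$, and write $q_X=\frac1n\sum_i\delta_{x_i}$. Almost surely, for all large $n$, the particle flow $\dot x_i=V^l_{q_X,\hat p_n}(x_i)$ satisfies $q_{X_t}\to\hat p_n$ only for a Lebesgue-null set of $X_0\in(\mathbb R^d)^n$.*

The proof is in Appendix F.2.

### 3.3 Discussion of the instability

For a finite set $Z$, let
$$\Delta_p(Z)=\det\,[M_p(z,z')]_{z,z'\in Z}.$$
If $p=\sum_jw_j\delta_{y_j}$ has support $Y$, then $\det A_p=\Delta_p(Y)\prod_jw_j^d$. The main step is that extra points can give this determinant either sign.

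**Proposition 3.6.** *Exclude the Gaussian kernel with $l=\infty$, and let $N\ge2$. For almost every choice of positive weights $w$, atoms $Y=\{y_1,\dots,y_N\}$ and a further point $z\in\mathbb R^d$, the measure $p=\sum_jw_j\delta_{y_j}$ has the following property. Every neighbourhood of $z$ contains finite sets $Z_+$ and $Z_-$, disjoint from $Y$, with*
$$\Delta_p(Y\cup Z_+)>0>\Delta_p(Y\cup Z_-).$$

The three constructions, proved in Appendices C–E, can be summarized as follows.

- **Truncated Gaussian.** We place many points on two nearby curves. The determinant becomes a quadratic form in a function that encodes the gap between the curves. This form is indefinite whenever the ratio of the row and column scalings, continued to a complex line, is not rational. Picard's theorem makes the size of the truncation error irrelevant.
- **Smooth mixtures.** We use a triangle of size $\epsilon$. The determinant vanishes to the odd order $4d+1$, so reversing the triangle reverses its sign. The leading coefficient is nonzero because $\mu$ has positive variance.
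- **Laplace.** We use a close pair. Because of the cusp of the kernel, the sign depends on the direction of the pair.

*Proof of Theorem 3.3(2).* Let $\mathcal A_m$ be the set of finitely supported measures with at least two atoms, all interior to $\Omega$, and with $\nu\ge m$. The set $\mathcal A_0$ is dense. We show that every $p\in\mathcal A_m$ is a limit of elements of $\mathcal A_{m+1}$.

Perturb the weights and atoms of $p$, and choose an interior point $z$, so that Proposition 3.6 applies. By Proposition 3.2(2), we still have $\nu(p)\ge m$. Choose $Z$ in the interior of $\Omega$ so that $\Delta_p(Y\cup Z)$ has sign $(-1)^{m+1}$. Form $p'$ by moving a small positive mass to each point of $Z$.

If this mass is small enough, then $\nu(p')\ge m$, and by continuity $\det A_{p'}$ has sign $(-1)^{m+1}$. Nonreal eigenvalues occur in conjugate pairs, so this sign equals $(-1)^{\nu(p')}$. Hence $\nu(p')\ge m+1$.

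Thus every $\mathcal A_m$ is dense. Let $\mathcal U_m$ be the interior of $\{\nu\ge m\}$. It is dense by Proposition 3.2(1), together with Proposition 3.2(3) in case (L). Instability follows from Proposition 3.1. ∎

## 4 Computational tradeoff

He et al. [2] trade extra Sinkhorn iterations for better behaviour at low temperature. By Theorem 3.3, no finite iteration budget makes all targets stable, even if the budget depends on the dimension, the diameter and the temperature. That theorem gives no growth rate. The next example shows that at a fixed budget and low temperature the growth can be fast.

**Proposition 4.1.** *Let $k$ be Gaussian and let $l\ge3$ be finite. For all sufficiently small $\tau$, depending on $l$, the target*
$$p\ \propto\ 9\,\delta_{-e_1}+\delta_{e_1}+e^{-1/\tau}\,\delta_{\tau e_1}$$
*is such that $-A_p$ has a real eigenvalue of at least $10^{-3}/\tau$.*

The proof is in Appendix F.3.

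## Conclusion

In dimension at least two, and among the kernels considered, the level-$l$ drift keeps every target stable only when the kernel is Gaussian and the scaling is exact. In all other cases, a convergence theory that includes stability must restrict the target in a way that excludes a weakly dense set of smooth positive densities.

**Limitations.** Genericity refers to the weak topology. We make no density claim in a smooth norm. The unstable structures we construct are small and light, and we do not bound the escape distance from below, so the results are compatible with the good sample quality reported in [2]. We do not treat $d=1$, kernels such as Matérn $3/2$, self-masking, warm starts, resampled minibatches or parametrized generators.

## A Details of the Linearized Drift

### A.1 Proof of Proposition 3.1

**Step 1: Well-posedness.** For $g,h\in\mathcal X$, let
$$\mathcal T(g,h)(x)=T_{(\mathrm{id}+g)_\#p,\,(\mathrm{id}+h)_\#p}\big(x+g(x)\big).$$
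Then (4) reads $\dot h=\mathcal T(h,0)-\mathcal T(h,h)$.

Let $K_{g,h}$ be the integral operator on $C(\operatorname{supp}p)$ with kernel $k(x+g(x)-y-h(y))$. In these coordinates the updates (1) are $a=1/K_{g,h}b$ and $b=1/K_{h,g}a$, and $\mathcal T=a\,K_{g,h}(b\,(\mathrm{id}+h))$. For finite $l$, it follows that $\mathcal T$ is a smooth function of $(K_{g,h},K_{h,g},h)$.

For $l=\infty$ the same holds locally. Apply the implicit function theorem to
$$\log b+\log K_{h,g}(1/K_{g,h}b)=0\qquad\text{in }C(\operatorname{supp}p)/\mathbb R.$$
The derivative in $\log b$ is the identity minus a Markov operator whose kernel is bounded below. That operator strictly contracts oscillations, so the derivative is invertible.

Since $k$ is Lipschitz, $\mathcal T$ is locally Lipschitz. Also $\|\mathcal T(g,h)\|_\infty\le C+\|h\|_\infty$. Thus (4) is globally well posed for every $p$.

**Step 2: Expansion.** In operator norm, $K_{g,h}$ is affine in $(g,h)$ up to an error $O(\|g\|_\infty^2+\|h\|_\infty^2)$. This is immediate for $k\in C^2$. In case (L) it follows from
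$$|k(x+v)-k(x)-\nabla k(x)\cdot v|\le C|v|^2/|x|\qquad(x,v\text{ bounded})$$
and $\sup_x\int|x-y|^{-1}dp(y)<\infty$. The latter holds because $p$ has a bounded density and $d\ge2$. Therefore
$$\mathcal T(h,0)-\mathcal T(h,h)=-D_h\mathcal T(0,0)\,h+O(\|h\|_\infty^2).$$

**Step 3: The derivative.** Keep the source equal to $p$ and displace the target by $h$. The first variation of the target is $\sigma(\phi)=\int\nabla\phi\cdot h\,dp$. Differentiating (1) at fixed points of $\mathbb R^d$ gives
$$\delta\log a_r=-\sigma_y\kappa_r(\cdot,y)-P_r\,\delta\log b_r,\qquad \delta\log b_{r+1}=-P'_r\,\delta\log a_r,$$
where $\sigma_y$ acts in the variable $y$. By (5), $\delta\log b=\sigma_y\gamma(\cdot,y)$. For $l=\infty$, the fixed-point version of these equations gives the same formula up to an additive constant, which does not affect $T$. Differentiating the ratio (2) now gives $\delta T(x)=\sigma_yW_p(x,y)=A_ph(x)$.

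**Step 4: Nonlinear instability.** We follow the classical argument [14], adding a test function to detect a change in the measure.

The map $x\mapsto M_p(x,\cdot)$ is continuous into $L^2(p)$, by (7) below and dominated convergence. Thus $A_p$ maps $L^2(p)$ compactly into the continuous functions, and has the same nonzero eigenvalues on both spaces. Let $\lambda$ be an eigenvalue of $-A_p$ with maximal real part $\omega>0$. Let $v$ be an eigenfunction with $\|v\|_\infty=1$. Then $\|e^{-tA_p}\|\le Ce^{3\omega t/2}$.

Some $\phi\in C_c^\infty$ has $c:=\int\nabla\phi\cdot v\,dp\ne0$. Otherwise, mollifying $W_p(x,\cdot)$ would give $A_pv=0$. Multiply $v$ by a phase so that $c>0$.

Start from $h_0=\epsilon\operatorname{Re}v$ and fix a small $\theta>0$. As long as $\epsilon e^{\omega t}\le\theta$ and $\|h_s\|_\infty\le2\epsilon e^{\omega s}$ on $[0,t]$, Duhamel's formula gives
$$\|h_t-\epsilon\operatorname{Re}(e^{\lambda t}v)\|_\infty\le C\int_0^te^{3\omega(t-s)/2}\epsilon^2e^{2\omega s}\,ds\le C'(\epsilon e^{\omega t})^2.$$
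If $C'\theta<1$, the assumed bound on $h$ therefore persists until $\epsilon e^{\omega t}=\theta$.

Choose $t_i\to\infty$ with $e^{\lambda t_i}>0$, and take $\epsilon_i=\theta e^{-\omega t_i}\to0$. The corresponding solutions satisfy
$$\int\phi\,d(q_{t_i}-p)=c\theta+O(\theta^2)\ge c\theta/2$$
for small $\theta$, uniformly in $i$. Hence $p$ is unstable. ∎

### A.2 Proof of Proposition 3.2

The scalings and $\gamma$ are jointly continuous in $p$ and their spatial arguments. For finite $l$, this follows from (1) and (5). For $l=\infty$, the symmetric scaling is bounded above and below and is Lipschitz on $\Omega$, uniformly in $p$. Its continuity follows from the Arzelà–Ascoli theorem and uniqueness. The series for $\gamma$ then converges uniformly in $p$.

The functions $b(y)$ and $\gamma(\cdot,y)$ depend on $y$ only through integrals of $k(y-x')$ against continuous functions of $x'$. Consequently
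$$M_p(x,y)=\kappa(x,y)I+a(x)b(y)\big(y-T(x)\big)\otimes\nabla k(y-x)+\int R_p(x,x',y)\otimes\nabla k(y-x')\,dp(x'),\tag{7}$$
where $R$ is jointly continuous in $(p,x,x',y)$. We also use the fact that nonzero eigenvalues of a compact operator persist, with multiplicity, under small perturbations in norm.

**Part 1.** Let $p_n\to p$. Choose random variables $X_n\to X$ almost surely on $[0,1]$ with these laws. The operator on $L^2[0,1]$ with kernel $M_{p_n}(X_n(s),X_n(s'))$ has the same nonzero eigenvalues as $A_{p_n}$. By (7), these kernels are uniformly bounded and converge almost everywhere. In case (L) this uses $X(s)\ne X(s')$ almost everywhere. The operators therefore converge in Hilbert–Schmidt norm.

**Part 2.** By (7), the matrix $[M_p(y_i,y_j)w_j]$ is continuous in the stated parameters. Its nonzero eigenvalues are those of $A_p$, even when some weights vanish.

**Part 3.** Put $\alpha_j=y_j-T(y_j)$ and choose unit vectors $n_j\perp\alpha_j$. Let $p_\epsilon$ be the law of $y_J+\epsilon s\,n_J$, where $J$ has law $w$ and $s$ is independent and uniform on $[-1,1]$. In the coordinates $(j,s)$, formula (7) shows that $A_{p_\epsilon}$ converges in Hilbert–Schmidt norm to the operator $A^0$ with kernel
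$$M_p(y_i,y_j)+\delta_{ij}\,\kappa(y_i,y_i)\operatorname{sgn}(s-s')\,\alpha_i\otimes n_i-s'w_j\,R_p(y_i,y_j,y_j)\otimes n_j.$$

Let $\mathcal Y$ be the closed subspace of those $h$ for which each $n_j\cdot h(j,s)$ is independent of $s$. It contains the range of $A^0$, because $n_i\perp\alpha_i$. On $\mathcal Y$, the third term contributes zero and the second contributes a function of mean zero in $s$. Hence averaging over $s$ maps $\mathcal Y$ onto $L^2(p)$ and intertwines $A^0$ with $A_p$. Every nonzero eigenvalue of $A_p$ is therefore an eigenvalue of $A^0$, with at least the same multiplicity. Thus $\nu(p_\epsilon)\ge\nu(p)$ for small $\epsilon$. ∎

## B Generic Parameters

Let $\Theta_N$ be the set of $(w,Y,z)$ with $w$ in the open simplex and $y_1,\dots,y_N,z$ distinct in $\mathbb R^d$. It is connected because $d\ge2$.

The derivatives of $W_p$ used below are evaluated at points of $Y\cup\{z\}$. They are real analytic on $\Theta_N$. Indeed, they involve derivatives of $k$ only at differences of distinct points or at $0$, and the scalings are analytic in the weights and the kernel matrix. For $l=\infty$, the last fact follows from the implicit function theorem: the derivative of $\log a+\log K(ap)$ is the invertible matrix $I+P$. These quantities also extend continuously to the closed simplex.

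A nonzero analytic function on $\Theta_N$ vanishes only on a null set. So, to show that a polynomial in these quantities is nonzero almost everywhere, it suffices to find one nonzero value with $w=(1,0,\dots,0)$ and $y_1=0$. There $p=\delta_0$, $T\equiv0$, and
$$W_{\delta_0}(x,y)=\frac{k(x-y)}{k(x)}\,b(y)\,y,\qquad b=\begin{cases}1,&l=1,\\1/k,&l\ge3.\end{cases}\tag{8}$$
The next lemma handles the atoms of weight zero.

**Lemma B.1.** *Let $\mathbf M$ be a square matrix obtained from (8) by applying fixed finitely supported functionals in $x$ (rows) and in $y$ (columns). Append the $d$ rows that evaluate at $x=y_*$ and the $d$ columns that apply $\nabla_y$ at $y_*$. After invertible transformations of the new rows and of the new columns, the enlarged matrix tends to $\mathbf M\oplus I_d$ as $|y_*|\to\infty$.*

*Proof.* The vector $\nabla\log b(y_*)$ is a nonnegative multiple of $y_*$. Hence $J=I+y_*\otimes\nabla\log b(y_*)$ satisfies $\|J^{-1}\|\le1$. Multiply the new rows by $k(y_*)$ and the new columns by $(b(y_*)J)^{-1}$. The new columns become
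$$k(x)^{-1}\big[k(y_*-x)I+\big(y_*\otimes\nabla k(y_*-x)\big)J^{-1}\big],$$
and the new rows become $k(y_*-y)b(y)y$. The new diagonal block equals $I$. The off-diagonal blocks tend to zero by (3). ∎

## C Proof of Proposition 3.6 for the Truncated Gaussian Drift

Let $k(x)=e^{-|x|^2/2}$ and $l=2r+1<\infty$. Then $\nabla_x\kappa(x,y)=\kappa(x,y)(y-T(x))$, so
$$W_p=\nabla_xH,\qquad H(x,y)=\kappa(x,y)+\sum_{j=1}^Nw_j\,\kappa(x,y_j)\,\gamma(y_j,y).\tag{9}$$
View $H$ as a bilinear form on finitely supported distributions. Then $\Delta_p(Y\cup Z)$ is its determinant on the span of the first derivatives at the points of $Y\cup Z$. The sign of this determinant does not depend on the basis.

Use coordinates $x=(t,s,x_3,\dots,x_d)$ centred at $z$, and write $[\,\cdot\,]_\beta$ for Taylor coefficients at the origin. Let $\Lambda_n$ be the set of exponents of the monomials
$$t^j,\ st^j\quad(0\le j\le n),\qquad s^2t^j,\ s^3t^j,\ x_it^j,\ x_ist^j\quad(0\le j<n,\ i\ge3).$$
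It has $2nd+2$ elements and is closed under lowering exponents. Let $\mathbf H_n$ be the matrix of $H$ on the first derivatives at $Y$ together with the functionals $[\,\cdot\,]_\beta$, $\beta\in\Lambda_n\setminus\{0\}$.

**Step 1: Generic conditions.** Almost everywhere on $\Theta_N$, the following hold:

- (a) the first coordinates of the $y_j$ are distinct;
- (b) $Kp$ is not constant on $Y$;
- (c) $\mathbf H_n$ is invertible for every $n$.

Condition (a) is clear, and (b) holds at $w=(1,0,\dots,0)$. For (c), Appendix B reduces us to $p=\delta_0$ and $Y=\{0\}$ in the original coordinates, with $z\ne0$ of our choice.

If $l\ge3$, then $H$ equals $e^{x\cdot y}$ plus a function of $y$ alone, which all the rows annihilate. The kernel $e^{x\cdot y}$ is positive definite on finitely supported distributions, so $\mathbf H_n$ is invertible.

If $l=1$, then $H=k(x-y)/k(x)$. Multiply the rows at $z$ by $k(z)$. The block at $0$ is $I$, and the off-diagonal entries are polynomials in $z$ times $k(z)$. The block at $z$ is the Taylor matrix of $e^{z\cdot\xi}e^{\xi\cdot\xi'}e^{-|\xi'|^2/2}$ in $(\xi,\xi')$. Its determinant is a polynomial in $z$. This polynomial is nonzero at $z=0$, where the block is triangular with nonzero diagonal. Hence $\mathbf H_n$ is invertible far out on any ray.

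From now on we assume (a)–(c).

**Step 2: Two nearby curves.** Let $\varphi$ be a real polynomial of degree less than $n$. Let $F$ be the coefficient vector of $s^3\varphi(t)$, with zeros in the entries belonging to $Y$. Put
$$Q_n(\varphi)=F^\top\mathbf H_n^{-1}F.$$
We claim that if $\varphi(0)>0$ and $Q_n(\varphi)\ne0$, then some $Z$ arbitrarily near $z$ satisfies
$$\operatorname{sgn}\Delta_p(Y\cup Z)=\operatorname{sgn}\big(Q_n(\varphi)\det\mathbf H_n\big).\tag{10}$$

Put $f=\varphi^{-1/3}$ near $t=0$, and let $c_\eta(t)=(t,\eta f(t),0,\dots,0)$. Take
$$Z=\{c_0(j\rho),\ c_\eta(j\rho):1\le j\le n\}.$$
First let $\rho\to0$. Divided differences of the $2nd$ first derivatives at $Z$ converge to the functionals
$$G\mapsto[\partial_iG\circ c_0]_j,\qquad G\mapsto[\partial_iG\circ c_\eta]_j\qquad(0\le j<n,\ 1\le i\le d).$$
By the chain rule, their span contains $[G\circ c_0]_j$ and $[G\circ c_\eta]_j$ for $1\le j\le n$.

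Now let $\eta\to0$, and write $g_i=(\partial_s^iG\circ c_0)/i!$. The following functionals are limits of elements of this span.

- The first curve gives $[g_0]_j$ for $1\le j\le n$. It also gives $[g_1]_j$ and $[\partial_iG\circ c_0]_j$ for $j<n$ and $i\ge3$.
- Differences between the curves, divided by $\eta f$, give $[g_2]_j$ and $[\partial_s\partial_iG\circ c_0]_j$ for $j<n$ and $i\ge3$.
- We have $\eta^{-1}[G\circ c_\eta-g_0]_n\to[fg_1]_n$. Since $f(0)\ne0$, this gives $[g_1]_n$.
- For $1\le j<n$, Taylor expansion in $s$ gives
$$-2\eta^{-3}\Big[G\circ c_\eta-g_0-\tfrac12\eta f\,(g_1+\partial_sG\circ c_\eta)\Big]_j\ \longrightarrow\ [f^3g_3]_j=[g_3/\varphi]_j.$$

These $2nd$ functionals are independent and annihilate $s^3\varphi(t)$. Together with the first derivatives at $Y$, they therefore span the hyperplane $F^\perp$. By Cramer's rule, the determinant of $\mathbf H_n$ on this hyperplane, in an orthonormal basis, is $Q_n(\varphi)\det\mathbf H_n/|F|^2$. A nonzero sign persists for small $\eta$, and then for small $\rho$. This proves (10).

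Since $Q_n$ is even and continuous, the condition $\varphi(0)>0$ costs nothing. It remains to show that $Q_n$ takes both signs for large $n$.

**Step 3: Removing a term of bounded rank.** Write
$$\kappa(x,y)=\frac{e^{x\cdot y}}{u(x)v(y)},\qquad u(x)=\frac{e^{|x|^2/2}}{a(x)},\qquad v(y)=\frac{e^{|y|^2/2}}{b(y)}.$$
Let $L_u$ and $L_v$ be the matrices of multiplication by $u$ and $v$ on Taylor series truncated to $\Lambda_n$. Let $D=\operatorname{diag}(\beta!)$. The Taylor matrix of $\kappa$ on $\Lambda_n$ is
$$\mathbf K_n=L_u^{-1}D^{-1}L_v^{-\top},\qquad\text{so}\qquad\mathbf K_n^{-1}=L_v^\top DL_u.$$

Pad $\mathbf H_n$ and $\mathbf K_n$ with identity blocks to a common index set. By (9), they differ only in $Nd+1$ rows, in $Nd+1$ columns, and by a matrix of rank at most $N$. Their inverses therefore differ by a matrix of rank at most $r_0=2Nd+N+2$, which is independent of $n$.

The only monomials in $\Lambda_n$ divisible by $s^3$ are the $s^3t^j$. Hence, on a subspace of codimension at most $r_0$, the form $Q_n$ agrees with
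$$Q_n^0(\varphi)=6\sum_{j<n}j!\,[u\varphi]_j\,[v\varphi]_j.$$
Here and below, $u$ and $v$ are restricted to the $t$-axis. It suffices to show that the positive and negative indices of $Q_n^0$ both tend to infinity.

**Step 4: The ratio $v/u$ is not rational.** Let $\lambda_j$ be the first coordinate of $y_j$. Then
$$u(t)=\sum_jw_j\,b_r(y_j)\,e^{-|y_j|^2/2}\,e^{\lambda_jt}.$$
If $l=1$, then $v=e^{t^2/2}$, and $v/u$ grows faster than any polynomial on the real axis.

If $l\ge3$, then $v$ is the same exponential sum with $a_{r-1}$ in place of $b_r$. By (a), the functions $t^ie^{\lambda_jt}$ are linearly independent. A rational ratio would therefore force $b_r\propto a_{r-1}$ on $Y$.

On $Y$, the sequence $b_0,a_0,b_1,a_1,\dots$ is an orbit of the map $\phi\mapsto1/K(\phi p)$. The Gaussian kernel matrix is invertible, so proportional images under this map have proportional preimages. Going back along the orbit gives $a_0\propto b_0$ on $Y$, contrary to (b).

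**Step 5: Both indices are unbounded.** Now let $L_u,L_v,D$ denote the corresponding $n\times n$ matrices in one variable. The matrices $L_u$ and $L_v$ commute. With $C=L_u^{-1}D^{-1}L_u^\top$, we get
$$C^\top(L_v^\top DL_u)\,C=L_uD^{-1}L_v^\top.$$
Thus $Q_n^0$ has the same inertia as the $n\times n$ Taylor matrix of the real symmetric entire kernel
$$\mathcal K(t,t')=\tfrac12\big(u(t)v(t')+v(t)u(t')\big)e^{tt'}.$$

By Picard's theorem, the nonrational meromorphic function $v/u$ takes every value, with at most two exceptions, infinitely often. The zeros of $u$ are countable. So there are real numbers $c$ of either sign for which $v(\zeta)=c\,u(\zeta)\ne0$ at infinitely many $\zeta\in\mathbb C$. For any $m$ distinct such points,
$$\mathcal K(\zeta_i,\bar\zeta_j)=c\,u(\zeta_i)\overline{u(\zeta_j)}\,e^{\zeta_i\bar\zeta_j}.$$
This Hermitian matrix is definite, with the sign of $c$. It is the limit, as $n\to\infty$, of the compressions of the Taylor matrices to the vectors $(1,\zeta_i,\dots,\zeta_i^{n-1})$. Hence both indices of $Q_n^0$ are at least $m$ for large $n$. Taking $m>r_0$ completes the proof. ∎

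## D Proof of Proposition 3.6 for Smooth Mixtures

**Step 1: An odd order of vanishing.** Let $Z_\epsilon=\{z,z+\epsilon e_1,z+\epsilon e_2\}$, with $\epsilon$ of either sign. Replace the rows and columns at the last two points by difference quotients with those at $z$. This extracts a factor $\epsilon^{4d}$.

Two of the columns now have the same limit $\partial_1\partial_2$. Their difference, divided by $\epsilon$, tends to $\frac12(\partial_1^2\partial_2-\partial_1\partial_2^2)$. Since $W_p\in C^4$,
$$\Delta_p(Y\cup Z_\epsilon)=\epsilon^{4d+1}\big(C(w,Y,z)+o(1)\big).$$
Up to a nonzero constant, $C$ is the determinant with the following rows and columns.

- The rows are the components of $W_p$ at $x\in Y$, and of $W_p,\partial_{x_1}W_p,\partial_{x_2}W_p$ at $x=z$.
- The columns are $\nabla_y$ at $Y$ and, at $z$, the derivatives $\partial_i$ and $\partial_1\partial_i$ for $i\ge1$, $\partial_2\partial_i$ for $i\ge2$, and $\partial_1^2\partial_2-\partial_1\partial_2^2$.

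If $C\ne0$, the two signs of $\epsilon$ give the proposition. By Appendix B, it suffices to prove $C\ne0$ for $p=\delta_0$, $Y=\{0\}$ and $z=Re_1$ with $R$ large.

Put $\xi=y-z$. By (8), combinations of the rows correspond bijectively to coefficient arrays $(c_{ij})$ through
$$G(y)=b(y)\sum_{i=1}^dy_i\big[c_{i0}k(y)+c_{i1}k(\xi)+c_{i2}\partial_1k(\xi)+c_{i3}\partial_2k(\xi)\big].$$
Suppose that every column annihilates $G$. We show that $c=0$ when $R$ is large. Write $k(\xi)=f(|\xi|^2/2)$, and let $\mu_1,\mu_2$ be the first two moments of $\mu$. Then $f(0)=1$, $f'(0)=-\mu_1$ and $f''(0)=\mu_2>\mu_1^2$.

**Step 2: The terms with $i\ge3$.** Only the $i$th term is odd in $y_i$. The columns containing $\partial_i$ say that its bracket vanishes at $0$, and vanishes at $z$ together with its $\partial_1$ and $\partial_2$ derivatives. By (3), this linear system converges as $R\to\infty$ to
$$c_{i0}=c_{i1}=\mu_1c_{i2}=\mu_1c_{i3}=0.$$
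So these coefficients vanish for large $R$.

**Step 3: The part even in $y_2$.** This part involves $c_{10},c_{11},c_{12},c_{23}$. On the axis $y=te_1$ it equals $g(t)/\psi(t)$, where
$$g=c_{10}k(y)+c_{11}k(\xi)+c_{12}\partial_1k(\xi),\qquad\psi(t)=\frac1{t\,b(te_1)}.$$
The column $\partial_1$ at $0$ gives $g(0)=0$. The columns $\partial_1,\partial_1^2$ at $z$ say that $(g,g',g'')(R)$ is a multiple of $(\psi,\psi',\psi'')(R)$.

The function $\psi$ is a mixture of the functions $e^{-st^2/2}/t$ with $s\ge0$. Their first two derivatives are
$$-(s+t^{-2})\,e^{-st^2/2}\qquad\text{and}\qquad(s^2t+s/t+2t^{-3})\,e^{-st^2/2}.$$
Since $2s\le t^{-1}+s^2t$ and $2t^{-2}\le t^{-1}+t^{-3}$, we obtain $\psi,\psi''>0$ and $|\psi'|\le\psi+\psi''$. Hence
$$|g''(R)+\mu_1g(R)|\ge c_*\,|(g,g',g'')(R)|,\tag{11}$$
with $c_*>0$ independent of $R$.

Suppose $(c_{10},c_{11},c_{12})$ has unit length along a sequence $R\to\infty$. Then $g(0)=0$ gives $c_{10}\to0$, and
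$$(g,g',g'')(R)=(c_{11},-\mu_1c_{12},-\mu_1c_{11})+o(1).$$
The left side of (11) tends to zero while the right side stays bounded below. So these three coefficients vanish for large $R$. The column $\partial_2^2$ then gives $2\mu_1b(z)c_{23}=0$.

**Step 4: The part odd in $y_2$.** What remains is $G=b(y)\,y_2\,g$, where
$$g=d_0k(y)+d_1f+d_2\,\xi_1f'+d_3f',\qquad(d_0,d_1,d_2,d_3)=(c_{20},\,c_{21},\,c_{22}+c_{13},\,Rc_{13}).$$
On the axis, the remaining columns give $g(0)=0$ and $g(R)=g'(R)=g''(R)=0$. As $R\to\infty$, this system converges to
$$d_0=0,\qquad d_1-\mu_1d_3=0,\qquad\mu_1d_2=0,\qquad-\mu_1d_1+\mu_2d_3=0.$$
The limit is nonsingular because $\mu_2>\mu_1^2$. Hence $c=0$ for large $R$. ∎

## E Proof of Proposition 3.6 for the Laplace Kernel

When $\Delta_p(Y)\ne0$, define the Schur complement
$$\widetilde M(x,y)=M_p(x,y)-M_p(x,Y)M_p(Y,Y)^{-1}M_p(Y,y).$$
Then $\Delta_p(Y\cup Z)=\Delta_p(Y)\det[\widetilde M(x,y)]_{x,y\in Z}$. Put $B=\widetilde M(z,z)$ and $\alpha=z-T(z)$.

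**Step 1: Generic conditions.** We claim that almost everywhere $\Delta_p(Y)\ne0$, the matrix $B$ is invertible, and $\alpha\wedge B\alpha\ne0$.

At $p=\delta_0$ we have $M_p(x,0)=I$. Lemma B.1 then shows that neither $\Delta_p(Y)$ nor $\Delta_p(Y\cup\{z\})$ vanishes identically. This gives the first two claims.

For the third, apply Appendix B to the analytic function $\Delta_p(Y)\,\alpha\wedge B\alpha$. Remote atoms change $B$ by $o(1)$, by Lemma B.1. So it suffices to treat $p=\delta_0$, $Y=\{0,e_2\}$ and $z=te_1$, where $\alpha=z$. Eliminating the atom at $0$ leaves the kernel
$$M'(x,y)=\Gamma(x,y)I+y\otimes\nabla_y\Gamma(x,y),\qquad\Gamma(x,y)=b(y)\Big(\frac{k(x-y)}{k(x)}-k(y)\Big).$$
At $x=y=e_2$, we have $\Gamma>0$ and $\nabla_y\Gamma$ is a positive multiple of $e_2$. Hence $M'(e_2,e_2)$ is invertible, and it multiplies $z$ by $\Gamma(e_2,e_2)$. Also, $M'(z,z)z$ is parallel to $z$, and
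$$M'(e_2,z)z=\chi'(t)\,z,\qquad\chi(t)=t\,\Gamma(e_2,te_1).$$
Therefore
$$e_2\cdot Bz=-\frac{\chi'(t)}{\Gamma(e_2,e_2)}\;z\cdot\nabla_y\Gamma(z,e_2),\qquad z\cdot\nabla_y\Gamma(z,e_2)=b(e_2)\frac{k(z-e_2)}{k(z)}\frac{t^2}{|z-e_2|}>0.$$
We have $\chi(0)=0$, and $\chi(t)>0$ for $t>0$ because $\sqrt{1+t^2}<1+t$. So $\chi'(t)\ne0$ for some $t>0$. For this $t$, the vector $Bz$ is not parallel to $z$.

**Step 2: A close pair.** Let $\varrho=|x-y|$ and $U(x,y)=a(x)b(y)(y-T(x))$. Near $(z,z)$, the only nonsmooth part of $W_p$ is $-U\sinh\varrho$, since $e^{-\varrho}=\cosh\varrho-\sinh\varrho$. Thus, for $x\ne y$,
$$\widetilde M(x,y)=\mathsf B(x,y)+U\otimes\frac{x-y}{\varrho}-\varrho\,\nabla_yU+O(\varrho^2),$$
where $\mathsf B$ is smooth and $\widetilde M(x,x)=\mathsf B(x,x)$. Put $\kappa_*=\kappa(z,z)>0$ and $U_*=U(z,z)=\kappa_*\alpha$. Then
$$\nabla_yU(z,z)=\kappa_*I+U_*\otimes\nabla\log b(z).$$

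Take $Z=\{z\pm\epsilon e/2\}$ with $|e|=1$ and $\epsilon>0$. In orthonormal sum and difference coordinates, the matrix of $\widetilde M$ on $Z$ is
$$\begin{pmatrix}2B+O(\epsilon)&-U_*\otimes e+O(\epsilon)\\ U_*\otimes e+O(\epsilon)&\epsilon\big(\nabla_yU(z,z)+\xi_0\otimes e\big)+O(\epsilon^2)\end{pmatrix}$$
for some vector $\xi_0$. The Schur complement of the upper left block is $\theta\,U_*\otimes e+\epsilon E$, where
$$\theta=\tfrac12\,e\cdot B^{-1}U_*,\qquad E=\kappa_*I+\xi_1\otimes e+U_*\otimes\xi_2+O(\epsilon),$$
and the vectors $\xi_1,\xi_2$ are bounded. Its determinant is
$$\epsilon^{d-1}\theta\,e^\top\operatorname{adj}(E)\,U_*+O(\epsilon^d).$$

The quantity
$$e^\top\operatorname{adj}(E)\,U_*=-\det\begin{pmatrix}E&U_*\\e^\top&0\end{pmatrix}$$
does not depend on $\xi_1$ or $\xi_2$, by row and column operations. It therefore equals $\kappa_*^{d-1}\,e\cdot U_*+O(\epsilon)$. We conclude that
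$$\Delta_p(Y\cup Z)=(2\epsilon)^{d-1}\kappa_*^{d+1}\,\Delta_p(Y)\det B\;(e\cdot\alpha)\,(e\cdot B^{-1}\alpha)+O(\epsilon^d).$$
The vectors $\alpha$ and $B^{-1}\alpha$ are independent by Step 1. The leading coefficient therefore takes both signs as $e$ varies. ∎

## F Remaining Proofs

### F.1 Proof of Theorem 3.3(1)

For compactly supported measures, the Sinkhorn divergence $S_\tau(q_t,p)$ is nonincreasing along the flow; see [4, Proposition 4.3] and [6, Lemma 4.3]. By weak continuity on compact sets [3], $S_\tau(q_0,p)\to0$ as $\|h_0\|_\infty\to0$. It remains to check that $S_\tau(q_n,p)\to0$ implies $q_n\to p$, even if the supports of the $q_n$ are not uniformly bounded.

Let $a_q$ be the symmetric scaling of $q$, and put $\sigma_q=a_qq$. Then $\|\sigma_q\|_k^2:=\int K\sigma_q\,d\sigma_q=1$, and $q=(K\sigma_q)\sigma_q$. As in [3], inserting $\tau\log a_q$ and $\tau\log a_p$ into the entropic dual problem gives
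$$S_\tau(q,p)\ge\tau\Big(1-\int K\sigma_p\,d\sigma_q\Big)=\frac\tau2\|\sigma_q-\sigma_p\|_k^2\ge\frac\tau2\|K\sigma_q-K\sigma_p\|_\infty^2.$$
Since $K\sigma_{q_n}\le1$, the measures $\sigma_{q_n}$ give uniformly bounded mass to unit balls. Any vague limit $\sigma$ therefore satisfies $K\sigma=K\sigma_p$, and the Fourier transform gives $\sigma=\sigma_p$. Hence $q_n=(K\sigma_{q_n})\sigma_{q_n}\to p$ vaguely. All these measures are probabilities, so the convergence is weak. ∎

### F.2 Proof of Corollary 3.5

A functional as in part 1 would make $p$ stable, contrary to Theorem 3.3.

For part 2, almost surely $\hat p_n\to p$, so $\hat p_n\in\mathcal U_1$ for all large $n$. Apply Appendix A.1 with the index set $\{1,\dots,n\}$ in place of the support. The particle field is $C^4$ and has linear growth. Its Jacobian at any ordering of the sample is $-[M_{\hat p_n}(y_i,y_j)/n]$, which has an eigenvalue with positive real part.

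Apply the centre-stable manifold theorem [15, Theorem III.7] to the time-one map. It says that the points whose forward orbits stay near such an equilibrium lie in a $C^1$ submanifold of positive codimension. The points that converge to the equilibrium lie in countably many diffeomorphic preimages of this submanifold, so they form a null set.

Finally, if $q_{X_t}\to\hat p_n$, the continuous path $X_t$ converges to one of the finitely many orderings of the sample. ∎

### F.3 Proof of Proposition 4.1

Rescale space by $R=\tau^{-1/2}$, which leaves the eigenvalues of $A_p$ unchanged. Put $\varepsilon=e^{-R^2/2}$. A common factor in the weights does not affect $T$, so we use $w_+=1$, $w_-=9$ and $w_0=\varepsilon^2$.

Displacements along $e_1$ form an invariant subspace, so we work on that axis. Fix the source atoms at $x_\pm=\pm R$ and $x_0=1/R$. Place the target atoms at $y_\pm=\pm R+\zeta_\pm/R$ and $y_0=\zeta_0/R$. On this subspace,
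$$R^{-2}A_p=\frac{\partial\,(T(x_i)/R)}{\partial\zeta_j}\qquad\text{at }\zeta_\pm=0,\ \zeta_0=1.$$

All limits below are taken as $R\to\infty$, locally in $C^1$ with respect to $\zeta$. We have
$$k(x_i-y_i)\to1,\qquad k(x_\pm-y_\mp)\to0,\qquad\frac{k(x_0-y_\pm)}\varepsilon\to e^{\pm(1-\zeta_\pm)},\qquad\frac{k(x_\pm-y_0)}\varepsilon\to e^{\pm\zeta_0}.$$
Induction in (1) gives
$$a_r(x_\pm)\to1/w_\pm,\qquad b_r(y_\pm)\to1,\qquad\varepsilon a_r(x_0)\to\mathsf a_r,\qquad\varepsilon b_r(y_0)\to\mathsf b_r,$$
where
$$\mathsf b_0=0,\qquad\mathsf a_r=\frac1{e^{1-\zeta_+}+9e^{\zeta_--1}+\mathsf b_r},\qquad\mathsf b_{r+1}=\frac1{2\cosh\zeta_0+\mathsf a_r}.$$
For $l=2r+1$, it follows that
$$T(x_\pm)/R\to\pm1,\qquad T(x_0)/R\to\mathsf a_r\,\big(e^{1-\zeta_+}-9e^{\zeta_--1}\big).$$

Thus $R^{-2}A_p$ converges to a matrix with a single nonzero row. The diagonal entry in that row is $(e-9/e)\,\mathsf a_r'$, where the prime denotes $\partial_{\zeta_0}$. We have $\mathsf a_0'=0$. For $r\ge1$ we have $\mathsf a_r\ge1/7$ and $\mathsf b_r\ge1/4$, so
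$$\mathsf a_r'=\mathsf a_r^2\,\mathsf b_r^2\,\big(2\sinh1+\mathsf a_{r-1}'\big)\ge\frac2{784}.$$
Since $e-9/e<-1/2$, the limit matrix has a simple eigenvalue below $-1/784$. For large $R$, the real matrix $A_p$ therefore has a real eigenvalue below $-10^{-3}R^2=-10^{-3}/\tau$. ∎
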